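\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dee}{\,{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\DeclareMathOperator{\LipO}{Lip_1}
\DeclareMathOperator{\diam}{diam}

\title[Steepest descent and Optimal Transport]{Steepest descent and Optimal Transport: A short proof of the duality without convex analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Shape optimisation, $W^{1,\infty}$ descent, optimal transport, Kantorovich--Rubinstein duality, typical sets}

\begin{document}

\begin{abstract}
A theorem of Herbert identifies the steepest volume-preserving Lipschitz descent of a functional of star-shaped domains with the cost of an Optimal Transport problem.
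Its proof quotes the Kantorovich--Rubinstein duality.
We give a short, self-contained proof in which the duality follows from a telescoping sum and Chebyshev's inequality.
An optimal plan is obtained by taking a closest pair of typical samples of the two measures and passing to the limit.
No separation theorem, linear programming, cyclical monotonicity or $c$-transform is used.
\end{abstract}

\maketitle

\section{Introduction}
A descent method in Shape Optimisation has to select, at every step, a deformation of the current domain.
Deckelnick, Herbert and Hinze \cite{DHH22} proposed to select it by minimising the shape derivative over functions with Lipschitz constant at most one.
For star-shaped domains of fixed volume and a derivative with bounded density, they observed that this problem is dual to one of Optimal Transport on the sphere.
The main theorem of Herbert \cite[Theorem 4.2]{Her23} gives this link whenever the derivative is a measure.

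The proof in \cite{Her23} removes the volume constraint with a Lagrange multiplier and then quotes the Kantorovich--Rubinstein duality, which carries all of the difficulty.
The simplest proofs of that duality known to us are of three kinds.
\begin{itemize}
    \item
    Functional-analytic proofs use the Hahn--Banach theorem in an infinite-dimensional space, either directly \cite{Edw10,Edw11}, \cite[Section 11.8]{Dud02} or through the Fenchel--Moreau theorem \cite[Section 4]{Bou06}.
    \item
    Variational proofs perturb an optimal plan to show that its support is cyclically monotone, and then build a potential by optimising over chains of points, see \cite[Section 1.6]{San15}.
    \item
    Discrete proofs combine linear programming duality, or Farkas' lemma, with an approximation of the measures. This is the route of the recent formalisation \cite[Section 3.2]{Mil26}.
\end{itemize}
A proof through Strassen's theorem and Choquet theory appears in \cite{Cio20}.
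Most of these arguments first give a duality with two potentials, valid for more general costs, and then use the $c$-transform to arrive at a single Lipschitz function.

The purpose of this article is to prove Herbert's theorem without any of these steps.
The starting point is that duality is trivial for two \emph{sets}: the distance between them is detected by one explicit Lipschitz function, the distance to either set.
By the law of large numbers, the $n$-fold products of two probability measures are almost carried by their sets of typical samples, so we may use this trivial case in the product space.
Besides the usual compactness, which serves to attain the two minima in the theorem, we need only Fubini's theorem and Chebyshev's inequality.
We derive no optimality condition and introduce no second dual problem.

The ingredients are not new.
Exchanging independent variables one at a time is Lindeberg's method \cite{Lin22}, and Lemma \ref{lem:product} is the dual form of the familiar subadditivity of the transport distance on products.
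The description of transport distances by typical sequences belongs to the theory of Ornstein's $\bar d$-distance, see \cite{GNS75}, and Marton \cite{Mar86} used transport to bound distances between subsets of a product space.
The closest argument we know is that of Gozlan \cite{Goz09}, who uses empirical measures to deduce a transport inequality on a space from the concentration of Lipschitz functions on its powers.
Our contribution is the observation that ideas of this kind prove the duality itself; we are not aware of an earlier proof along these lines.

\subsection*{Outline}
Section \ref{sec:shape} poses the problem of steepest descent.
Section \ref{sec:OT} poses the transport problem and contains the new argument.
The two are combined in Section \ref{sec:link}, where we state and prove the theorem and explain a normalising factor which is missing from its printed version.

\section{Shape Optimisation}\label{sec:shape}
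For a metric space $(X,c)$, we write $\LipO(X)$ for the set of $v\colon X\to\R$ with $|v(x)-v(y)|\leq c(x,y)$ for all $x,y\in X$.
Let $d\geq 2$ and give $\Sph$ its intrinsic metric, denoted by $\rho$.
Integrals over $\Sph$ with no measure indicated are taken against surface measure.

A Lipschitz function $f>0$ on $\Sph$ describes the star-shaped domain
\begin{equation*}
    \Omega_f:=\{r\omega : \omega\in\Sph,\ 0\leq r<f(\omega)\}.
\end{equation*}
For a shape functional $\mathcal{J}$, put $J(f):=\mathcal{J}(\Omega_f)$ and let $\langle J'(f),v\rangle$ be the derivative of $t\mapsto J(f+tv)$ at $t=0$.
The only property of $J$ we use is the hypothesis of \cite[Theorem 4.2]{Her23}, namely that $J'(f)$ belongs to the space $\mathcal{M}(\Sph)$ of finite signed Borel measures.
Since $|\Omega_f|=\frac1d\int_{\Sph}f^d$, the directions in $\LipO(\Sph)$ which preserve volume to first order form the set
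\begin{equation*}
    U:=\left\{v\in\LipO(\Sph):\int_{\Sph}f^{d-1}v=0\right\}.
\end{equation*}

\begin{problem}\label{prob:descent}
Minimise $\langle J'(f),v\rangle$ over $v\in U$.
\end{problem}

Existence is standard, compare \cite[Lemma 2.4 and Theorem 2.5]{DHH22}.

\begin{lemma}\label{lem:existence}
Problem \ref{prob:descent} has a solution, and
\begin{equation*}
    -\min_{v\in U}\langle J'(f),v\rangle=\max_{v\in U}\langle J'(f),v\rangle.
\end{equation*}
\end{lemma}
\begin{proof}
As $f>0$ and the sphere is connected, each $v\in U$ has a zero, so $|v|\leq\pi$.
The set $U$ contains $0$ and is closed in $C(\Sph)$, and it is compact by the Arzel\`a--Ascoli theorem.
It remains to note that $J'(f)$ is linear and continuous on $C(\Sph)$ and that $U=-U$.
\end{proof}

\section{Optimal Transport}\label{sec:OT}
In this section, $(X,c)$ is a compact metric space and $\mu,\nu$ belong to the set $\mathcal{P}(X)$ of Borel probability measures on $X$.
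We write $\Pi(\mu,\nu)$ for the set of plans, that is, of $\gamma\in\mathcal{P}(X\times X)$ with first marginal $(\pi_x)_\#\gamma=\mu$ and second marginal $(\pi_y)_\#\gamma=\nu$.

\begin{problem}\label{prob:transport}
Minimise the cost $\int c\dee\gamma$ over $\gamma\in\Pi(\mu,\nu)$.
\end{problem}

We will show that the least cost is
\begin{equation*}
    m:=\sup\left\{\int_X v\dee(\mu-\nu):v\in\LipO(X)\right\}.
\end{equation*}
No plan costs less than $m$, because for $v\in\LipO(X)$ and $\gamma\in\Pi(\mu,\nu)$,
\begin{equation}\label{eq:weak}
    \int_X v\dee(\mu-\nu)=\int\big(v(x)-v(y)\big)\dee\gamma(x,y)\leq\int c\dee\gamma.
\end{equation}
Taking $\gamma=\mu\otimes\nu$ shows that $m$ is finite.

To find a plan of cost $m$, we use three textbook facts about a compact metric space $K$.
The space $C(K)$ is separable; a measure in $\mathcal{P}(K)$ is determined by its integrals against $C(K)$; and every sequence in $\mathcal{P}(K)$ has a subsequence which converges weakly, that is against every function in $C(K)$, to an element of $\mathcal{P}(K)$.
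For the last two, see \cite[Theorems 1.2 and 5.1]{Bil99}.

\subsection{Lipschitz functions of many variables}
Let $\mu^n$ and $\nu^n$ be the product measures on $X^n$, and give $X^n$ the metric
\begin{equation*}
    c_n(x,y):=\frac1n\sum_{i=1}^n c(x_i,y_i).
\end{equation*}

\begin{lemma}\label{lem:product}
Every $H\in\LipO(X^n)$ satisfies $\int H\dee\mu^n-\int H\dee\nu^n\leq m$.
\end{lemma}
\begin{proof}
Let $I_j:=\int H\dee(\mu^j\otimes\nu^{n-j})$ for $0\leq j\leq n$.
When all other variables are fixed, $x_j\mapsto nH(x)$ lies in $\LipO(X)$, so $\int_X H(x)\dee(\mu-\nu)(x_j)\leq m/n$ by the definition of $m$.
Integrating the other variables against $\mu^{j-1}\otimes\nu^{n-j}$ gives $I_j-I_{j-1}\leq m/n$.
Now sum over $j=1,\dots,n$.
\end{proof}

\subsection{An optimal plan from typical samples}
We apply the lemma to the distance from the set of typical samples of $\nu$.

\begin{proposition}\label{prop:plan}
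Problem \ref{prob:transport} has a solution, and its cost is $m$.
\end{proposition}
\begin{proof}
Fix a dense sequence $(\phi_k)_{k\geq1}$ in the closed unit ball of $C(X)$.
Define the compact set of typical samples of $\mu$,
\begin{equation*}
    A_n:=\left\{x\in X^n:\left|\frac1n\sum_{i=1}^n\phi_k(x_i)-\int_X\phi_k\dee\mu\right|\leq k\,n^{-1/3}\mbox{ for all }k\geq1\right\},
\end{equation*}
and define $B_n$ in the same way with $\nu$ in place of $\mu$.
Under either product measure, each of these averages has variance at most $1/n$.
By Chebyshev's inequality, both $\mu^n(X^n\setminus A_n)$ and $\nu^n(X^n\setminus B_n)$ are therefore at most
\begin{equation*}
    \sum_{k\geq1}\frac{1/n}{k^2n^{-2/3}}\leq 2n^{-1/3}=:\epsilon_n.
\end{equation*}

For $n>8$ the two sets are thus non-empty, and we choose $x^n\in A_n$ and $y^n\in B_n$ for which $c_n(x^n,y^n)$ is least.
The function $H(x):=\min_{y\in B_n}c_n(x,y)$ lies in $\LipO(X^n)$ and takes values in $[0,\diam X]$.
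It vanishes on $B_n$ and is at least $c_n(x^n,y^n)$ on $A_n$.
Hence Lemma \ref{lem:product} gives
\begin{equation}\label{eq:key}
    (1-\epsilon_n)\,c_n(x^n,y^n)\leq\int H\dee\mu^n\leq m+\int H\dee\nu^n\leq m+\epsilon_n\diam X.
\end{equation}

Let $\gamma\in\mathcal{P}(X\times X)$ be the weak limit of a subsequence of
\begin{equation*}
    \gamma_n:=\frac1n\sum_{i=1}^n\delta_{(x^n_i,\,y^n_i)}.
\end{equation*}
For each fixed $k$, the definitions of $A_n$ and $B_n$ give, in the limit,
\begin{equation*}
    \int\phi_k(x)\dee\gamma(x,y)=\int_X\phi_k\dee\mu
    \quad\mbox{and}\quad
    \int\phi_k(y)\dee\gamma(x,y)=\int_X\phi_k\dee\nu,
\end{equation*}
so $\gamma\in\Pi(\mu,\nu)$ by density.
Since $\int c\dee\gamma_n=c_n(x^n,y^n)$ and $c$ is continuous, \eqref{eq:key} gives $\int c\dee\gamma\leq m$.
By \eqref{eq:weak}, this plan is optimal and has cost $m$.
\end{proof}

\section{The link for star-shaped domains}\label{sec:link}
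It remains to account for the volume constraint.
As in \cite[Remark 2.6]{DHH22} and \cite{Her23}, this is done by subtracting a multiple of $f^{d-1}$, regarded as a density with respect to surface measure.
Superscripts $\pm$ denote the positive and negative parts of a signed measure.

\begin{theorem}[{\cite[Theorem 4.2]{Her23}}]\label{thm:main}
Consider a Lipschitz function $f>0$ on $\Sph$ for which $J'(f)\in\mathcal{M}(\Sph)$, and define
\begin{equation*}
    \lambda^*:=\frac{\langle J'(f),1\rangle}{\int_{\Sph}f^{d-1}},\quad
    \mu:=\left(J'(f)-\lambda^*f^{d-1}\right)^+,\quad
    \nu:=\left(J'(f)-\lambda^*f^{d-1}\right)^-.
\end{equation*}
The measures $\mu$ and $\nu$ have the same mass $\beta\geq0$, and
\begin{equation}\label{eq:link}
\begin{split}
    &-\min\left\{\langle J'(f),v\rangle:v\in\LipO(\Sph),\ \int_{\Sph}f^{d-1}v=0\right\}\\
    &\quad=\beta\min\left\{\int\rho\dee\gamma:\gamma\in\mathcal{P}(\Sph\times\Sph),\ \beta(\pi_x)_\#\gamma=\mu,\ \beta(\pi_y)_\#\gamma=\nu\right\},
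\end{split}
\end{equation}
where both minima are attained.
\end{theorem}
\begin{proof}
For $v\in\LipO(\Sph)$, let $\bar v$ be the constant $\int_{\Sph}f^{d-1}v\big/\int_{\Sph}f^{d-1}$.
By the definition of $\lambda^*$,
\begin{equation}\label{eq:identity}
    \int_{\Sph}v\dee(\mu-\nu)=\langle J'(f),v\rangle-\lambda^*\int_{\Sph}f^{d-1}v=\langle J'(f),v-\bar v\rangle.
\end{equation}
The choice $v=1$ shows that the masses agree.
The map $v\mapsto v-\bar v$ sends $\LipO(\Sph)$ onto $U$.
By Lemma \ref{lem:existence} and \eqref{eq:identity}, the first minimum in \eqref{eq:link} is therefore attained, and the left-hand side equals
\begin{equation*}
    \max\left\{\int_{\Sph}v\dee(\mu-\nu):v\in\LipO(\Sph)\right\}.
\end{equation*}
If $\beta>0$, we conclude by applying Proposition \ref{prop:plan} on $(\Sph,\rho)$ to $\mu/\beta$ and $\nu/\beta$.
If $\beta=0$, then $\mu=\nu=0$ and both minima are zero, the second being attained by a Dirac mass on the diagonal.
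\end{proof}

\begin{remark}
We have corrected three misprints in the statement of \cite[Theorem 4.2]{Her23}.
There, the constraint is written with $g$ in place of $v$.
The measures are written with $+\lambda f^{d-1}$, whereas the preceding derivation has $-\lambda^*f^{d-1}$, as above.
Finally, the factor $\beta$ in front of the second minimum is absent.
Including it amounts to transporting $\mu$ to $\nu$ by a plan of mass $\beta$.
It makes no difference when $\beta\in\{0,1\}$, but it is needed in general: doubling $J$ doubles the left-hand side of \eqref{eq:link} and leaves the admissible $\gamma$ unchanged.
\end{remark}

The factor may be checked on the test problem of \cite[Section 5.1]{Her23}.

\begin{example}
Let $d=2$ and $f=1$, and let $J'(f)$ have density $\frac1{10}$ for angles $\theta\in[0,\pi)$ and $-\frac1{10}$ for $\theta\in[\pi,2\pi)$.
Then $\lambda^*=0$ and $\beta=\frac{\pi}{10}$.
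The law of $(\theta,2\pi-\theta)$, for $\theta$ uniform on $[0,\pi)$, is an admissible $\gamma$ of cost $\frac\pi2$.
The direction $g(\theta)=-\arcsin(\sin\theta)$ lies in $U$, and $-\langle J'(f),g\rangle=\frac{\pi^2}{20}=\beta\cdot\frac\pi2$.
By \eqref{eq:weak} and \eqref{eq:identity}, both are optimal.
The descent $-\frac{\pi^2}{20}$ is the value reported in \cite{Her23}.
\end{example}

\end{document}
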